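# The Price of Adversarial Order in Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization over $T$ rounds in which every utility is monotone and submodular, with second derivatives bounded by $L$, while only the average utility is $\mu$-strongly DR-submodular. Sadeghi, Raut and Fazel obtained polylogarithmic $(1-\frac1e)$-regret for this problem when the utilities arrive in uniformly random order. We determine how much of that guarantee survives in adversarial order. Let $\kappa=L/\mu$ and assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We show that: (1) the best approximation ratio of a polynomial-time online algorithm is $\Theta(\kappa^{-1/3})$; (2) for polynomial utilities of degree $d$, the best ratio valid for all $\kappa$ is exactly $1/\lfloor (d+1)^2/4\rfloor$, which is $\frac12$ for quadratics. Our algorithms are deterministic, and their regret does not grow with $T$. Our lower bounds hold for explicit polytopes and separable utilities whose average is a strongly concave quadratic, so the best action in hindsight is easy to compute.

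## 1 Introduction

In online submodular maximization, a learner picks $x_t$ from a convex set $\mathcal K$ in each round $t\in[T]$, then observes a utility $f_t$ and earns $f_t(x_t)$. Its performance is measured by the $\alpha$-regret
$$\alpha\text{-}R_T=\alpha\max_{y\in\mathcal K}\sum_{t=1}^T f_t(y)-\sum_{t=1}^T f_t(x_t).$$

Sadeghi, Raut and Fazel [1] gave two fast rates for $\alpha=1-\frac1e$. The first is $\mathcal O(\ln T)$; it allows any order of arrival, but every $f_t$ must be strongly DR-submodular. The second is $\mathcal O(\ln^2T)$; it asks this only of the average utility, but the order must be random. Their second experiment suggests that the order matters for their algorithm.

It is natural to ask whether another algorithm could allow any order and assume diminishing returns only on average. There is no statistical obstacle, since exponential weights on a fine net of $\mathcal K$ has sublinear regret even for $\alpha=1$. There is no offline obstacle either, since the average can be maximized within $1-\frac1e$ in polynomial time.

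We show that the combination is nevertheless computationally impossible, and we find the ratio that replaces $1-\frac1e$.

### 1.1 Preliminaries

**Notations.** The order $\preceq$, the maximum $\vee$, the minimum $\wedge$ and the positive part $x^+$ are coordinate-wise. The norm $\|\cdot\|$ is Euclidean. We write $x[i\leftarrow r]$ for $x$ with its $i$-th entry replaced by $r$. The domain $\mathcal K\subseteq[0,1]^n$ is convex and compact, and it contains $0$.

**Submodular utilities with a strongly DR-submodular average.** We use the function class of [1, Section 3], stated on the unit cube in terms of Hessians.

**Assumption 1.** The following hold on $[0,1]^n$.

- Each $f_t$ is twice continuously differentiable, with $f_t(0)=0$, $\nabla f_t\succeq0$ and $\|\nabla f_t\|\le\beta$.
- All entries of $\nabla^2f_t$ lie in $[-L,L]$, and the off-diagonal entries are non-positive.
- The average $F=\frac1T\sum_tf_t$ satisfies $\nabla^2_{ii}F\le-\mu<0$ for all $i$.

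In particular, $\nabla F$ is order-reversing. We put $\kappa=L/\mu\ge1$.

**Efficient algorithms.** Fix rational $L$ and $\mu$. An algorithm is given $T$, an integer $\beta$, and a polytope $\mathcal K$ described by rational inequalities of total length $s$. It may evaluate every revealed utility, and its gradient, anywhere in the cube.

**Definition 1.** A ratio $\alpha$ is *attainable* for a class of sequences if some randomized algorithm runs in time $\mathrm{poly}(s,\beta,T)$ and satisfies $\mathbb E[\alpha\text{-}R_T]\le \mathrm{poly}(s,\beta)\,T^{1-\epsilon}$ on every fixed sequence in the class, for a constant $\epsilon>0$.

**Online gradient ascent [2].** Let $\mathcal C$ be closed and convex, with $0\in\mathcal C$. Start at $z_1=0$ and set $z_{t+1}=\mathrm{Proj}_{\mathcal C}(z_t+\eta q_t)$. Then every $w\in\mathcal C$ satisfies
$$\sum_t\langle q_t,w-z_t\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\sum_t\|q_t\|^2.\tag{1}$$

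### 1.2 Related work

**Online optimization in the random order model.** Garber, Korcia and Levy [3] introduced this model for non-convex losses with a strongly convex average. Sherman, Koren and Mansour [4] obtained the optimal rates. For adversarial order, [3] showed that online gradient descent can suffer linear regret whatever its step sizes. This is the closest earlier lower bound that we know of. Ours applies to every polynomial-time algorithm, uses monotone utilities, and rules out approximate regret as well.

**Continuous submodular maximization.** For monotone DR-submodular functions, continuous greedy and its Frank-Wolfe form achieve $1-\frac1e$ offline [5, 6] and online [7]. Gradient ascent achieves $\frac12$ [8], and we use the join-and-meet inequality behind that result. Sadeghi and Fazel [9] refined such guarantees for strongly DR-submodular functions of bounded curvature. The adversarial online results in these works assume diminishing returns in every round.

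Without diminishing returns, Feldman and Karbasi [10] obtained $1-\frac1e-\epsilon$ offline under a single linear constraint. Like their algorithm, ours looks ahead along individual coordinates.

**Computational lower bounds.** Blum [11] separated online from offline learning under a cryptographic assumption, and Hazan and Koren [12] did so in an oracle model. Our reduction draws on three known ideas: the encoding of two-prover games as quadratic programs [13], the sequence form of a decision tree [14], and the advice argument of Krajíček, Pudlák and Takeuti [15].

| Result | Order | Utilities | Approx. ratio | Regret |
|---|---|---|---|---|
| [1] | adversarial | each strongly DR-submodular | $1-1/e$ | $\mathcal O(\ln T)$ |
| [1] | random | average strongly DR-submodular | $1-1/e$ | $\mathcal O(\ln^2T)$ w.h.p. |
| Theorem 1 | adversarial | Assumption 1 | $\kappa^{-1/3}/40$ | $\mathcal O(1)$ |
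| Theorem 3 | adversarial | Assumption 1 | $8\kappa^{-1/3}$ | not attainable |
| Theorem 2 | adversarial | Assumption 1, degree $d$ | $\alpha_d$ | $\mathcal O(1)$ |
| Theorem 3 | adversarial | Assumption 1, degree $d$ | $\alpha_d+C_d\kappa^{-1/2}$ | not attainable |

*Table 1: Comparison of guarantees, with $\alpha_d=1/\lfloor(d+1)^2/4\rfloor$. The negative results assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and large $\kappa$.*

### 1.3 Contributions

- In Section 2, we give an algorithm with ratio $\Omega(\kappa^{-1/3})$ in adversarial order. The ratio does not depend on the dimension or the domain.
- In Section 3, we show that a simple linear method achieves the ratio $\alpha_d$ for utilities of degree $d$.
- In Section 4, we prove that the exponent $\frac13$ and the constants $\alpha_d$ are optimal. In particular, the ratio $1-\frac1e$ of [1] is lost in adversarial order even for quadratic utilities.

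Table 1 summarizes the results. The three theorems are proved in the Appendix.

## 2 Online submodular maximization in adversarial order

In this section we take $\mathcal K$ to be down-closed. This loses nothing: by monotonicity, we may work in the down-closure of $\mathcal K$ and replace each action by a point of $\mathcal K$ that dominates it.

Let $M=\lceil\kappa^{1/3}\rceil$ and $T\ge M$. Split the rounds into consecutive blocks $B_1,\dots,B_M$, each of length at most $W=\lceil T/M\rceil\le 2T/M$. Define
$$G_j=\frac1T\sum_{t\in B_j}f_t,\qquad F_j=G_1+\dots+G_j,\qquad F_0=0.$$

If $F_j$ has increasing returns along a coordinate, later utilities must compensate by rewarding small values of that coordinate. The learner can therefore certify some future utility. We record what has been certified in the vector field
$$E_j(x)_i=\max_{x_i\le r\le1}\nabla_iF_j(x[i\leftarrow r]).$$

**Lemma 1.** *For $0\le j\le M$, the field $E_j$ is order-reversing and satisfies $\nabla F_j\preceq E_j\preceq\nabla F$.*

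*Proof.* Increasing $x_i$ shrinks the range of the maximum. Increasing any other coordinate can only decrease $\nabla_iF_j$, by submodularity. Hence $E_j$ is order-reversing.

Taking $r=x_i$ gives the first inequality. For the second, $F-F_j$ is monotone and $\nabla F$ is order-reversing, so every $r\ge x_i$ satisfies
$$\nabla_iF_j(x[i\leftarrow r])\le\nabla_iF(x[i\leftarrow r])\le\nabla_iF(x).\qquad\square$$

Algorithm 1 maintains base points $b_0\preceq b_1\preceq\dots\preceq b_M$. During a block, it learns a small addition to the current base point. After the block, it advances the base point by Frank-Wolfe steps along the newly certified field.

---

**Algorithm 1** Online submodular maximization in adversarial order

**Input:** $\mathcal K,T,L,\mu$. Put $u=\frac1{2M}$, $\lambda=\frac{4L}M$, $\zeta=\frac\mu8$, $N=\lceil2\kappa(n+8)\rceil$ and $\rho=\max_{x\in\mathcal K}\|x\|_1$.

Choose $b_0\in\frac12\mathcal K$ with $\|b_0\|_1=\rho/2$, and set $\pi_0=0$.

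**For** $j=1,\dots,M$:

1. Set $z=0$. For each $t\in B_j$, play $x_t=b_{j-1}+z$, observe $f_t$, and update
$$z\leftarrow\mathrm{Proj}_{u\mathcal K}\Big(z+\frac{\nabla f_t(x_t)-Lz}{LW}\Big).$$
2. Set $x=b_{j-1}$ and repeat $N$ times:
   - Let $c=E_j(x)-\pi_{j-1}-2\lambda(x-b_{j-1})$.
   - Choose $v\in\mathcal K$ with $\langle c,v\rangle\ge\max_{w\in\mathcal K}\langle c,w\rangle-\zeta\rho$.
   - Update $x\leftarrow x+\frac uNv$.
3. Set $b_j=x$ and $\pi_j=E_j(b_j)$.

---

The point $b_j$ and all actions in block $j$ belong to $(\frac12+ju)\mathcal K\subseteq\mathcal K$, so the actions are feasible.

**Theorem 1.** *Under Assumption 1, in any order of arrival, Algorithm 1 satisfies*
$$\sum_{t=1}^Tf_t(x_t)\ge\frac1{20M}\max_{y\in\mathcal K}\sum_{t=1}^Tf_t(y)-\frac{M\beta^2}{4L}.$$
*In particular, the ratio $\kappa^{-1/3}/40$ is attainable.*

The exponent comes from a balance in the proof. Increasing returns cost about $L/M^2$ per unit of $\ell_1$-mass. The point $b_0$ earns about $\mu$ per unit, and at ratio $1/M$ this pays for a cost of $M\mu$. The two amounts agree when $M^3=\kappa$.

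The algorithm runs in polynomial time. The field $c$ is used only to choose $v$, so it suffices to know each entry within $\zeta/2$. Entries of $E_j(x)$ and $\pi_{j-1}$ are maxima of $L$-Lipschitz functions of one variable, and $\mathcal O(\kappa)$ grid points give this accuracy. On a polytope, the other steps are linear or convex quadratic programs. Rounding the iterates $z$ down to polynomially many bits preserves feasibility and changes the bound by an arbitrarily small additive amount.

## 3 Online maximization of polynomial utilities in adversarial order

The main example in [1, Section 3] is a sequence of quadratics. For any fixed degree, a ratio independent of $\kappa$ is possible. Put
$$\alpha_d=\frac1{\lfloor(d+1)^2/4\rfloor},\qquad\text{so that}\quad\alpha_2=\tfrac12,\quad\alpha_3=\tfrac14,\quad\alpha_4=\tfrac16.$$
We need a classical inequality of Lukács (see [16]).

**Lemma 2.** *If a polynomial $p$ of degree at most $d-1$ is non-negative on $[0,1]$, then $\int_0^1p\ge\alpha_dp(0)$. Equality holds for such a polynomial $p_d$ with rational coefficients, $p_d(0)=1$, and $0\le p_d\le1$ on $[0,1]$.*

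*Proof.* If $d=2m+1$, use Gauss-Radau quadrature on $[0,1]$ with $m+1$ nodes, one of which is $0$. If $d=2m+2$, use Gauss-Lobatto quadrature with $m+2$ nodes. Both rules have positive weights and are exact in degree $d-1$. Their weights at $0$ are $1/(m+1)^2$ and $1/((m+1)(m+2))$ respectively, which equal $\alpha_d$. This proves the inequality.

Let $p_d$ have double zeros at the $m$ interior nodes, and also a simple zero at $1$ when $d$ is even. Normalize it by $p_d(0)=1$. It is non-negative and attains equality. Its coefficients are rational, because the interior nodes are the zeros of a shifted Jacobi polynomial with integer parameters.

Finally, apply the inequality on $[0,r]$ and on $[r,1]$, each time at the endpoint $r$. Adding gives $\alpha_d=\int_0^1p_d\ge\alpha_dp_d(r)$. $\square$

**Theorem 2.** *Suppose Assumption 1 holds and every $f_t$ is a polynomial of degree at most $d$. Set $x_1=0$ and*
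$$x_{t+1}=\mathrm{Proj}_{\mathcal K}\Big(x_t+\frac{\nabla f_t(0)}{\mu T}\Big).$$
*Then $\alpha_d\text{-}R_T\le\alpha_d\beta^2/(2\mu)$ in any order of arrival.*

This method uses only the gradients at the origin. The next section shows that, as $\kappa\to\infty$, no efficient method has a better ratio.

## 4 Lower bounds in adversarial order

**Theorem 3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and consider sequences satisfying Assumption 1.*

*(a) If $\kappa\ge512$, the ratio $8\kappa^{-1/3}$ is not attainable.*

*(b) For every $d\ge2$ there is a constant $C_d$ such that, for all large $\kappa$, the ratio $\alpha_d+C_d\kappa^{-1/2}$ is not attainable for utilities of degree at most $d$.*

*(c) If $\kappa\ge1058$, the ratio $1-\frac1e$ is not attainable for quadratic utilities.*

*These statements hold even when every utility is separable and the average is a strongly concave quadratic.*

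The construction chains together several satisfiable formulas. The first half of the game has one phase per formula. Its utilities are convex, and earning much in a phase certifies that the corresponding formula is satisfiable. The utility of a phase depends only on the solutions of earlier formulas, so it gives no help with the current one.

The second half supplies the concave utilities that restore diminishing returns. By then the learner can compute the best fixed action, but little utility remains to be earned.

The difficulty comes entirely from the order. The utility of the second half determines the whole average. After a random shuffle, it appears within two rounds in expectation, and the learner can play the exact optimum from then on.

Negating the utilities in (c) gives quadratic losses with a strongly convex average. Under the same complexity assumption, no polynomial-time algorithm therefore has ordinary regret $\mathrm{poly}(s,\beta)T^{1-\epsilon}$ in the adversarial-order version of the model of [3, 4].

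## 5 Conclusion and future work

When diminishing returns hold only on average, random order is essential to the guarantee of [1]. In adversarial order, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, the optimal efficient ratio is $\Theta(\kappa^{-1/3})$ in general and tends to $\alpha_d$ in degree $d$.

Several questions remain. We have not determined the constant in front of $\kappa^{-1/3}$, or whether the term $\kappa^{-1/2}$ for polynomials is tight. Our hard domain is specially constructed, and simpler domains may allow better ratios. Both algorithms also use knowledge of the horizon.

## Appendix: Missing proofs

### Proof of Theorem 1

Let $\Delta_j=b_j-b_{j-1}\in u\mathcal K$ and $H_j=F-F_{j-1}$. Define
$$D=\sum_{j=1}^M\|\Delta_j\|^2,\qquad \Gamma=\sum_{j=1}^M\big(G_j(b_j)-G_j(b_0)\big)=\sum_{j=1}^M\big(H_j(b_j)-H_j(b_{j-1})\big)\ge0.$$
The two expressions for $\Gamma$ agree by telescoping and exchanging the order of summation.

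Monotonicity and $\nabla^2_{ii}F\le-\mu$ give $\nabla_iF(x)\ge\mu(1-x_i)$. Integrate from $0$ to $b_0$, whose entries are at most $\frac12$, to get
$$F(b_0)\ge\tfrac34\mu\|b_0\|_1=\tfrac38\mu\rho.\tag{2}$$
Lemma 1 also gives, for $1\le j\le M+1$,
$$\nabla F_{j-1}(x)\preceq\pi_{j-1}\quad\text{whenever }x\succeq b_{j-1}.\tag{3}$$

**Step 1: The utility earned in the blocks.** If $v\succeq0$ or $v\preceq0$, Assumption 1 gives $v^\top\nabla^2f_t\,v\le L\|v\|^2$. For $t\in B_j$, write $z_t=x_t-b_{j-1}$ and $q_t=\nabla f_t(x_t)-Lz_t$. Monotonicity and two Taylor expansions at $x_t$ yield
$$\begin{aligned}
f_t(b_j)+f_t(b_{j-1})-2f_t(x_t)
&\le f_t(x_t\vee b_j)+f_t(x_t\wedge b_j)-2f_t(x_t)\\
&\le\langle\nabla f_t(x_t),\Delta_j-z_t\rangle+\tfrac L2\|\Delta_j-z_t\|^2\\
&=\langle q_t,\Delta_j-z_t\rangle+\tfrac L2\|\Delta_j\|^2-\tfrac L2\|z_t\|^2.
\end{aligned}$$

Both $\nabla f_t(x_t)$ and $z_t$ are non-negative, so $\|q_t\|^2\le\beta^2+L^2\|z_t\|^2$. Sum over the block and apply (1) with $\eta=1/(LW)$ and $w=\Delta_j$. The coefficient of each $\|z_t\|^2$ is $\frac L{2W}-\frac L2\le0$. Hence
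$$\sum_{t\in B_j}\big(f_t(b_j)+f_t(b_{j-1})-2f_t(x_t)\big)\le LW\|\Delta_j\|^2+\frac{\beta^2}{2L}.$$

Put $U=\frac1T\big(\sum_tf_t(x_t)+\frac{M\beta^2}{4L}\big)$. Summing over blocks, with $LW/T\le\lambda/2$ and $G_j(b_{j-1})\ge G_j(b_0)$, gives
$$4U\ge4F(b_0)+2\Gamma-\lambda D.\tag{4}$$

**Step 2: The Frank-Wolfe updates.** Define
$$c_j=\pi_j-\pi_{j-1}-2\lambda\Delta_j,\qquad\Phi_j(x)=F(x)-\langle\pi_{j-1},x\rangle-\lambda\|x-b_{j-1}\|^2.$$
Consider an inner iterate $x$ of block $j$, with field $c$ and chosen direction $v$. Since $x\preceq b_j$, Lemma 1 gives $\nabla\Phi_j(x)\succeq c\succeq c_j$.

Fix $w\in\mathcal K$. Setting to zero the entries of $w$ at which $c_j$ is negative keeps it in $\mathcal K$. Therefore
$$\langle\nabla\Phi_j(x),v\rangle\ge\langle c,v\rangle\ge\langle c_j^+,w\rangle-\zeta\rho.$$

The step size is $\tau=u/N$. Since $\|v\|^2\le\|v\|_1\le\rho\le n$, the second-order loss in one step is at most
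$$\tau^2\rho\Big(\frac{L\rho}2+\lambda\Big)\le\tau\rho\,\frac{L(n+8)}{4N}\le\tau\zeta\rho.$$
Using (3) for the first inequality below and summing the $N$ steps for the second,
$$H_j(b_j)-H_j(b_{j-1})-\lambda\|\Delta_j\|^2\ge\Phi_j(b_j)-\Phi_j(b_{j-1})\ge u\big(\langle c_j^+,w\rangle-2\zeta\rho\big).$$

Let $S=\Gamma-\lambda D+\zeta\rho$. Summing over $j$ and using $2Mu=1$, we obtain
$$0\le\Big\langle\sum_{j=1}^Mc_j^+,w\Big\rangle\le2MS\qquad\text{for all }w\in\mathcal K.\tag{5}$$

**Step 3: The value of a comparator.** Fix $y\in\mathcal K$. Set $b_{M+1}=b_M\vee y$ and $H_{M+1}=0$, and let
$$\theta=\sum_{j=1}^Mc_j^++2\lambda u\mathbf 1.$$
Consider the non-decreasing polygonal path through $b_0,\dots,b_{M+1}$. For each coordinate $i$, let
$$\Gamma_i=\sum_{j=1}^{M+1}\int_{[b_{j-1},b_j]}\nabla_iH_j\,dx_i.$$
Each integral is non-negative, and $\sum_i\Gamma_i=\Gamma$. We claim that
$$\int_{\text{path}}\nabla_iF\,dx_i\le\theta_i(b_{M+1}-b_0)_i+\frac{\Gamma_i}u.\tag{6}$$

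Let $J$ be the first index with $(b_J-b_0)_i\ge u$, and let $J=M+1$ if there is none. For $1\le j\le J$, telescoping the definition of $c_k$ gives
$$(\pi_{j-1})_i=\sum_{k<j}(c_k)_i+2\lambda(b_{j-1}-b_0)_i\le\theta_i.$$
Put $m=(b_J-b_0)_i$. On segment $j$, write $F=F_{j-1}+H_j$ and apply (3). The first $J$ segments then contribute at most $\theta_im+\Gamma_i$. If $J=M+1$, this proves (6).

Otherwise $m\ge u$. Since $\nabla_iF$ is non-increasing along the path, it is at most $\theta_i+\Gamma_i/m$ from $b_J$ onward. The whole integral is therefore at most $(\theta_i+\Gamma_i/m)(b_{M+1}-b_0)_i$. This proves (6), because $(b_{M+1}-b_0)_i\le1$.

Now $b_{M+1}-b_0\preceq(b_M-b_0)+y\in\frac32\mathcal K$. Summing (6) over $i$ and using (5), we get
$$F(y)\le F(b_{M+1})\le F(b_0)+3MS+3\lambda u\rho+2M\Gamma.$$

**Step 4: Combining the bounds.** Since $L\le\mu M^3$, we have $\lambda u=2L/M^2\le2M\mu$. By (2), $3\lambda u\rho\le16MF(b_0)$, so
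$$F(y)\le17MF(b_0)+3M(S+\Gamma).$$
Inequality (2) also gives $\zeta\rho\le F(b_0)/3$, so (4) implies
$$4U\ge\tfrac{11}3F(b_0)+S+\Gamma.$$
The quantities $F(b_0)$, $S$ and $\Gamma$ are non-negative. Hence $F(y)\le20MU$, which is the stated inequality. Finally, $M\le2\kappa^{1/3}$. $\square$

### Proof of Theorem 2

For $x\in\mathcal K$, the polynomial $r\mapsto\langle\nabla f_t(rx),x\rangle$ has degree at most $d-1$ and is non-negative on $[0,1]$. Its integral is $f_t(x)$, so Lemma 2 gives $f_t(x)\ge\alpha_d\langle\nabla f_t(0),x\rangle$.

For $y\in\mathcal K$, Assumption 1 gives $y^\top\nabla^2F\,y\le-\mu\|y\|^2$. A Taylor expansion at $0$, followed by (1) with $\eta=1/(\mu T)$, yields
$$TF(y)\le\sum_t\langle\nabla f_t(0),y\rangle-\frac{\mu T}2\|y\|^2\le\sum_t\langle\nabla f_t(0),x_t\rangle+\frac{\beta^2}{2\mu}\le\frac1{\alpha_d}\sum_tf_t(x_t)+\frac{\beta^2}{2\mu}.\qquad\square$$

### Proof of Theorem 3

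All three parts follow from one reduction. From here on, $M$ denotes its number of phases.

**Proposition 1.** *Let $M\ge2$ and $\Lambda\ge1$ be integers. Let $g$ be a rational function with rational coefficients and no pole in $[0,1]$, such that*
$$g(0)=0,\qquad g'(0)=1,\qquad0\le g'\le1,\qquad|g''|\le\Lambda\quad\text{on }[0,1].$$
*Suppose that $\kappa\ge2\Lambda M^2$ and that some $\alpha>g(1)+3/M$ is attainable. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$. It suffices that $\alpha$ be attainable on sequences whose utilities are linear combinations of the terms $x_i$, $x_i^2$ and $g(x_i)$, and whose average is a strongly concave quadratic.*

For (a), take $M=\lfloor(\kappa/4)^{1/3}\rfloor$, $g(r)=r/(1+Mr)$ and $\Lambda=2M$. Then $2\Lambda M^2\le\kappa$. If $\kappa\ge512$, then $M\ge\kappa^{1/3}/2$, so $g(1)+3/M<4/M\le8\kappa^{-1/3}$.

For (b), take $g(r)=\int_0^rp_d$, with $p_d$ from Lemma 2. It has degree at most $d$ and satisfies $g(1)=\alpha_d$. The bound $\Lambda$ depends only on $d$. Choose $M=\lfloor\sqrt{\kappa/(2\Lambda)}\rfloor$.

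For (c), take $g(r)=r-r^2/2$, $\Lambda=1$ and $M=23$. Then $2\Lambda M^2=1058$ and $\frac12+\frac3{23}<1-\frac1e$.

### Proof of Proposition 1

After scaling all utilities by a constant, we may assume $\mu=1/(2M)$ and $L\ge\Lambda M$. Let $\gamma=\alpha-g(1)-3/M>0$, and fix a rational $\delta\in(0,1)$ with $\delta\le\gamma/(2\Lambda)$.

**Label Cover.** An instance consists of a bipartite graph on $V\cup V'$, an alphabet $\Sigma$, and a map $\sigma_e:\Sigma\to\Sigma$ for each edge $e$. All vertices of $V$ have the same positive degree. A labeling $\ell:V\cup V'\to\Sigma$ satisfies $e=(v,w)$ if $\sigma_e(\ell(v))=\ell(w)$.

We use the following consequence of the PCP and parallel repetition theorems [17, 18]. For every $\delta>0$, there are a fixed alphabet $\Sigma$ and a polynomial-time map from Boolean formulas $\varphi$ to instances $I(\varphi)$ such that:

- if $\varphi$ is satisfiable, some labeling satisfies every edge;
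- if $\varphi$ is unsatisfiable, every labeling satisfies at most a $\delta$ fraction of the edges.

For each satisfiable $\varphi$, fix a labeling $\ell(\varphi)$ that satisfies every edge.

**The domain.** Given formulas $\varphi_1,\dots,\varphi_M$, let $V_j$ be the left side of $I(\varphi_j)$. Put $\Omega=V_1\times\dots\times V_M$ and $Z=|\Omega|$. There is one coordinate $x(\omega,a)\in[0,1]$ for every $\omega\in\Omega$ and every string $a$ over $\Sigma$ of length $0\le|a|\le M$. The polytope $\mathcal K$ is defined by three families of equations.

**(C1)** If $|a|<M$, then $\sum_{k\in\Sigma}x(\omega,ak)=x(\omega,a)$.

**(C2)** If $\omega$ and $\omega'$ share their first $|a|$ entries, then $x(\omega,a)=x(\omega',a)$.

**(C3)** Suppose that $|a|=j-1$, that $\omega$ and $\omega'$ share their first $j-1$ entries, and that $e=(\omega_j,w)$ and $e'=(\omega'_j,w)$ are edges of $I(\varphi_j)$. Then, for each $k'\in\Sigma$,
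$$\sum_{k:\,\sigma_e(k)=k'}x(\omega,ak)=\sum_{k:\,\sigma_{e'}(k)=k'}x(\omega',ak).$$

This polytope contains $0$. Since $M$ and $\Sigma$ are fixed, it can be written down in polynomial time from the formulas alone.

**The utilities.** Let $\ell_j$ be a labeling of $I(\varphi_j)$ for each $j$. Let $a^j(\omega)$ be the string $\ell_1(\omega_1)\cdots\ell_j(\omega_j)$, with $a^0(\omega)$ empty. Define the disjoint sets of coordinates
$$A_j=\{(\omega,a^{j-1}(\omega)k):\omega\in\Omega,\ k\in\Sigma\},\qquad A=A_1\cup\dots\cup A_M.$$
The set $A_j$ does not depend on $\ell_j,\dots,\ell_M$.

Put $h(r)=r-g(r)$. This function is non-decreasing and satisfies $0\le h(r)\le\Lambda r^2/2$. Let $T$ be a multiple of $2M$, and divide the first $T/2$ rounds into $M$ equal phases. Set
$$f_t(x)=\begin{cases}M\sum_{i\in A_j}h(x_i)&\text{in phase }j,\\[4pt]\sum_{i\in A}g(x_i)+\frac1M\sum_{i=1}^n\big(x_i-\frac{x_i^2}2\big)&\text{for }t>T/2.\end{cases}$$

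These functions are normalized, monotone and separable. Their second derivatives are bounded by $\Lambda M$, and we may take $\beta=Mn$. Their average is
$$F(x)=\frac12\sum_{i\in A}x_i+\frac1{2M}\sum_{i=1}^n\Big(x_i-\frac{x_i^2}2\Big).$$
Thus Assumption 1 holds, and $F$ is a strongly concave quadratic.

Define $Q_j(x)=Z^{-1}\sum_{i\in A_j}x_i^2$. By (C1), $0\le Q_j\le1$ on $\mathcal K$.

**Lemma 3.** *The construction has the following properties.*

1. *If every $\ell_j$ satisfies all edges of its instance, then $\max_{\mathcal K}F\ge MZ/2$.*
2. *For $t>T/2$ and $x\in\mathcal K$, we have $f_t(x)\le Z(Mg(1)+3)$.*
3. *If $\varphi_j$ is unsatisfiable, then $Q_j\le\delta$ on $\mathcal K$, for any choice of labelings.*

*Proof.* (1) Let $y(\omega,a)=1$ if $a=a^{|a|}(\omega)$, and let $y(\omega,a)=0$ otherwise. Conditions (C1) and (C2) are immediate. Both sides of (C3) equal $1$ when $a=a^{j-1}(\omega)$ and $k'=\ell_j(w)$, and both vanish otherwise. Hence $y\in\mathcal K$. It has $Z$ ones in each $A_j$, so $F(y)\ge MZ/2$.

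(2) Fix $\omega$ and let $m_j=x(\omega,a^j(\omega))$. By (C1), $g(r)\le r$ and the monotonicity of $g$,
$$\sum_{k\in\Sigma}g\big(x(\omega,a^{j-1}(\omega)k)\big)\le g(m_j)+m_{j-1}-m_j\le g(1)+m_{j-1}-m_j.$$
Summing over $j$ and $\omega$ gives $\sum_{i\in A}g(x_i)\le Z(Mg(1)+1)$. Condition (C1) also gives $\sum_ix_i\le(M+1)Z$, so the remaining term of $f_t$ is at most $2Z$.

(3) Fix $\omega_1,\dots,\omega_{j-1}$. These determine $a=a^{j-1}(\omega)$ and, by (C2), the mass $m=x(\omega,a)$. If $m=0$, this prefix contributes nothing to $Q_j$.

Otherwise, for $v\in V_j$, define $P_v(k)=x(\omega,ak)/m$, where $\omega$ has the fixed prefix and $\omega_j=v$. By (C1) and (C2), this is a well-defined distribution on $\Sigma$. By (C3), the image of $P_v$ under $\sigma_e$ is the same distribution $P_w$ for all edges $e=(v,w)$ at a given $w$.

Label the vertices independently according to these distributions. An edge $e=(v,w)$ is satisfied with probability
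$$\sum_kP_v(k)P_w(\sigma_e(k))\ge\sum_kP_v(k)^2.$$
Since $\varphi_j$ is unsatisfiable and the left degrees are equal, the average of $\sum_kP_v(k)^2$ over $v$ is at most $\delta$. Multiplying by $m^2\le1$ and averaging over prefixes gives $Q_j(x)\le\delta$. $\square$

**A good learner certifies some formula.** Suppose an algorithm attains $\alpha$. Choose $T$, as a polynomially bounded function of the size of $\mathcal K$, so that its regret bound is at most $\gamma T/4$. None of the algorithm's initial inputs depends on the labelings.

Suppose all $M$ formulas are satisfiable, and use $\ell_j=\ell(\varphi_j)$. By Lemma 3(1), the expected total utility is at least $\alpha TMZ/2-\gamma T/4$. By Lemma 3(2), the second half contributes at most $(\alpha-\gamma)TMZ/2$. The first half therefore contributes at least $\gamma TMZ/4$ in expectation.

A round in phase $j$ pays at most $\Lambda MZ\,Q_j(x_t)/2$. Hence, for a uniformly random round $t$ of the first half and its phase $j$,
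$$\mathbb E[Q_j(x_t)]\ge\gamma/\Lambda\ge2\delta.$$
Since $Q_j\le1$ and the phases have equal length, it follows that
$$\Pr\big[\,Q_j(x_t)>\delta\text{ for some }t\text{ in phase }j\,\big]\ge\delta,\tag{7}$$
where the probability is over a uniform $j\in[M]$ and the algorithm's random bits.

**From the learner to small circuits.** Fix a formula length $r$, measured in bits. A *test* consists of an index $j$, formulas $\varphi_k$ of length $r$ for $k\ne j$, labelings $\ell_1,\dots,\ell_{j-1}$, and a string of random bits.

On an input $\varphi$ of length $r$, the test sets $\varphi_j=\varphi$, builds $\mathcal K$, and simulates the algorithm through phase $j$. It accepts if some action $x_t\in\mathcal K$ of that phase has $Q_j(x_t)>\delta$. The simulation needs only $A_1,\dots,A_j$, which the stored labelings determine. Thus a test has polynomial size and runs in polynomial time. By Lemma 3(3), it never accepts an unsatisfiable formula.

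Let $\mathcal S$ be any non-empty set of satisfiable formulas of length $r$. Draw $\varphi_1,\dots,\varphi_M$ independently and uniformly from $\mathcal S$, and apply (7). By averaging, we can fix $j$, the random bits and all formulas other than $\varphi_j$ so that the probability in (7) is still at least $\delta$. This also fixes $\ell(\varphi_1),\dots,\ell(\varphi_{j-1})$, while $\varphi_j$ remains uniform on $\mathcal S$. We have obtained a single test that accepts at least a $\delta$ fraction of $\mathcal S$.

Start with the set of all satisfiable formulas of length $r$, and repeatedly remove those accepted by such a test. After $\lceil r/\delta\rceil$ tests, at most $2^r(1-\delta)^{r/\delta}<1$ formulas remain. The disjunction of these tests decides satisfiability for all formulas of length $r$, and it has polynomial size. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$. $\square$
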